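# Work Distributions for Which the Universal Bias–Variance Law Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free energy difference estimated from $n$ independent work values is biased. Zuckerman and Woolf found that for large $n$ the bias is proportional to the variance of the estimate. In thermal units the slope is $1/2$ when the Boltzmann factors have finite variance, and it is larger for Lévy tails. We determine how accurate this law can be, assuming that the work has finite, nonzero variance and that the free energy is finite. For each slope $c\ge1/2$ there is exactly one one-parameter family of work distributions, up to a shift of energy, for which the law holds without error at every $n$. For $c<1/2$ there is none. The Boltzmann factors of these families are infinitely divisible. Outside the family with $c=1/2$, every distribution with all Boltzmann moments finite misses the slope-$1/2$ law by an explicit nonzero term of order $n^{-k}$, and every integer $k\ge2$ occurs.

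---

**Introduction.** Simulations and single-molecule experiments often obtain a free energy difference $\Delta F$ from an exponential average of work values $W$ [1]. With $w=W/k_BT$ and $f=\Delta F/k_BT$, the average and its estimate from $n$ independent values are

$$
f=-\log\langle e^{-w}\rangle,\qquad \mathcal F_n=-\log\frac{e^{-w_1}+\dots+e^{-w_n}}{n}.
$$

Let $f_n$ and $v_n$ be the mean and variance of $\mathcal F_n$. The systematic error $f_n-f$ was estimated to lowest order by Wood *et al.* [2]. Zuckerman and Woolf [3] found that, for finite Boltzmann moments, it obeys the universal law

$$
f_n-f=\tfrac12v_n+O(n^{-2}). \tag{1}
$$

They later obtained an asymptotically linear law with a larger slope when $e^{-w}$ has tail exponent $1<\alpha<2$ [4]. Gore, Ritort and Bustamante [5] also derived the large-$n$ bias and variance. Palassini and Ritort [6] gave approximations to the bias for smaller samples.

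At the other extreme, $n=1$, the law without its remainder is the fluctuation–dissipation formula $f=\langle w\rangle-\frac12\operatorname{Var}w$, which is exact for Gaussian work [1]. Block averaging destroys this exactness, as we shall see. It is therefore natural to ask how small the remainder in (1) can be, and whether some distribution satisfies

$$
f_n-f=c\,v_n \tag{2}
$$

at every block size. To our knowledge, no such distribution was known for any $c$.

Call a work distribution *admissible* if $w$ is not constant, $\langle w^2\rangle<\infty$ and $\langle e^{-w}\rangle<\infty$. Let $z=e^{-(w-f)}$ be the Boltzmann factor normalized to mean one, with variance $\hat\sigma^2$ and cumulants $\kappa_j$ when these exist. We use the harmonic numbers

$$
\eta(s)=\int_0^1\frac{1-y^s}{1-y}\,dy=\sum_{j\ge1}\Big(\frac1j-\frac1{j+s}\Big),\qquad \operatorname{Re}s>-1 .
$$

**Theorem 1.**

(i) *If $c<1/2$, no admissible distribution satisfies (2) for all $n$.*

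(ii) *For each $c\ge1/2$ there is an increasing Lévy process $X_t$ with $\langle X_t\rangle=t$ such that the admissible distributions satisfying (2) for all $n\ge1$ are exactly those of*

$$
w=f-\log(X_t/t),\qquad t>0,\quad f\in\mathbb R .
$$

(iii) *For $c=1/2$, $z$ has a finite exponential moment, and each $\hat\sigma^2>0$ occurs for exactly one $t$. For $c>1/2$, $\Pr(z>x)\sim\mathrm{const}\cdot x^{-\alpha}$, where $\alpha\in(1,2)$ is given by $c=1/[2\eta(\alpha-1)]$.*

(iv) *If an admissible distribution satisfies (2) on a set of block sizes with $\sum1/n=\infty$, it satisfies (2) for all $n$.*

For $\alpha=1.25,\,1.5,\,1.75$, the formula in (iii) gives $c\approx1.43,\,0.81,\,0.61$. These are the asymptotic slopes computed numerically in [4]. The family with $c=1/2$ has cumulants

$$
\kappa_3^*=3\hat\sigma^4,\qquad \kappa_4^*=\tfrac{76}{5}\hat\sigma^6,\qquad \kappa_5^*=\tfrac{2819}{26}\hat\sigma^8,\ \dots \tag{3}
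$$

They determine the remainder in (1) for other distributions.

**Theorem 2.** *Consider an admissible distribution with all moments of $z$ finite which is not in the family with $c=1/2$. Let $\kappa_j^*$ be the cumulants of the member of that family with the same $\hat\sigma^2$. There is a least $k\ge2$ with $\kappa_{k+1}\ne\kappa^*_{k+1}$, and*

$$
f_n-f-\tfrac12v_n=(-1)^k\,\frac{\eta(k)-1}{k+1}\,\frac{\kappa_{k+1}-\kappa^*_{k+1}}{n^k}+O(n^{-k-1}). \tag{4}
$$

*Every $k\ge2$ occurs for every $\hat\sigma^2>0$.*

We first turn (2) into a nonlinear integral equation. For $c=1/2$ it is easily solved in power series. The difficulty is to show that the solution belongs to a probability distribution, which we do by induction with Gaussian quadrature rules.

**Formal Development of the Bias and the Fluctuations.** We shift the energy so that $f=0$. Laplace transforms are a standard tool for nonlinear functions of independent sums; see [7] for the mean and variance of a logarithm and [8] for the dependence on $n$. Here it is useful to invert the Laplace exponent.

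The function $\Phi(s)=-\log\langle e^{-sz}\rangle$ is strictly concave and increases from $0$ to $\infty$, with $\Phi'(0)=1$. Define $H$ by

$$
\Phi^{-1}(u)=u\,e^{H(u)},\qquad H(0)=0 . \tag{5}
$$

Then $H$ determines the distribution. It is continuous and increasing on $[0,\infty)$ and real analytic on $(0,\infty)$. Since $\Phi''(0+)\in[-\infty,0)$, there is a $\delta>0$ with

$$
H(u)\ge\delta u\quad\text{for small }u. \tag{6}
$$

Introduce the symmetric bilinear form

$$
Q[A,B](u)=\iint_{\substack{0<x,y<u\\ x+y>u}}dA(x)\,dB(y)=\int_0^u[A(u)-A(u-y)]\,dB(y)
$$

and the operator

$$
DA(u)=Q[A,\log](u)=\int_0^1\frac{A(u)-A(uy)}{1-y}\,dy .
$$

Set $p(u)=uH'(u)$ and $V=2DH+Q[H,H]$. Equivalently,

$$
V(u)=\iint_{\substack{0<x,y<1\\ x+y>1}}\big\{[1+p(ux)][1+p(uy)]-1\big\}\frac{dx\,dy}{xy}. \tag{7}
$$

The measure in (7) has total mass $\zeta=\pi^2/6$.

**Lemma 1.** *Let $\xi$ be exponentially distributed with mean one. For an admissible distribution,*

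$$
f_n=\langle H(\xi/n)\rangle,\qquad v_n=\langle V(\xi/n)\rangle . \tag{8}
$$

*Proof.* Take $\xi$ independent of the data and put $U=\xi/n$. We have $\Pr[\xi/(z_1+\dots+z_n)>s]=e^{-n\Phi(s)}$, so this ratio is distributed as $\Phi^{-1}(U)$. Taking logarithms gives

$$
\mathcal F_n+\log\xi\ \overset{d}{=}\ H(U)+\log\xi . \tag{9}
$$

The variable $\mathcal F_n$ lies between $\min w_i$ and $\max w_i$, so it is square integrable, and hence so is $H(U)$. Means in (9) give the first identity. The two terms on the left are independent, so variances give

$$
v_n=\operatorname{Var}H(U)+2\operatorname{Cov}(H(U),\log U).
$$

For increasing $A,B$ with $A(U),B(U)$ square integrable, Hoeffding's covariance identity reads

$$
\operatorname{Cov}(A(U),B(U))=\iint\big[e^{-n\max(x,y)}-e^{-n(x+y)}\big]\,dA(x)\,dB(y).
$$

The bracket equals $\Pr[\max(x,y)<U<x+y]$. The covariance is therefore $\langle Q[A,B](U)\rangle$, which gives the second identity. ∎

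Both $f_n$ and $v_n$ are positive, so (2) requires $c>0$. Put $\lambda=1/(2c)$. By (8), Eq. (2) says that the Laplace transform of the continuous function $V-2\lambda H$ vanishes at $n$. This transform is bounded and analytic to the right of the line $\operatorname{Re}n=1$. By the Blaschke condition, it vanishes identically if its integer zeros have $\sum1/n=\infty$. This proves Theorem 1(iv), and shows that (2) for all $n$ is equivalent to

$$
DH+\tfrac12Q[H,H]=\lambda H\qquad(u>0). \tag{10}
$$

We also need a condition under which a given $H$ comes from a distribution. A function $g$ on $(0,\infty)$ is *completely monotone* if $(-1)^kg^{(k)}\ge0$ for all $k\ge0$. A *Bernstein function* is a nonnegative function with completely monotone derivative. We use these standard facts [9]:

- If $B$ is Bernstein, then $B(u)/u$, $e^{-B}$ and $1/(1+B)$ are completely monotone.
- Products of completely monotone functions are completely monotone.
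- A Bernstein function $B$ with $B(0+)=0$ defines an increasing Lévy process through $\langle e^{-sX_t}\rangle=e^{-tB(s)}$.
- A finite pointwise limit of Bernstein functions is Bernstein, and all derivatives converge on $(0,\infty)$.

**Lemma 2.** *Suppose $H(0+)=0$ and $p=uH'$ is a nonzero Bernstein function. Then there is an increasing Lévy process $X_t$ with $\langle X_t\rangle=t$ such that, for each $t>0$, $z=X_t/t$ gives an admissible distribution whose function (5) is $H(u/t)$.*

*Proof.* Since $H'=p/u$ is completely monotone, $H$ is Bernstein. Thus $g=e^{-H}/(1+p)$ is completely monotone. The inverse $\Phi$ of $ue^{H(u)}$ satisfies $\Phi'=g\circ\Phi$.

Suppose $(-1)^{j-1}\Phi^{(j)}\ge0$ for $1\le j\le k$. Every term in Faà di Bruno's formula for $(g\circ\Phi)^{(k)}$ then has sign $(-1)^k$. By induction, $\Phi$ is Bernstein.

Let $X_t$ be its Lévy process. Since $\Phi(s)/s\to1$ as $s\to0$, we have $\langle X_t\rangle=t$. Since $\Phi(\infty)=\infty$, we have $X_t>0$ almost surely. The exponent of $X_t/t$ is $t\Phi(s/t)$, whose inverse is $ue^{H(u/t)}$.

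The variable is not constant because $H\neq0$. Finally, $H$ is concave and so grows at most linearly. Identity (9), whose derivation used no moments of $w$, gives $\langle w^2\rangle<\infty$ on taking $n=1$. ∎

For $H(u)=u$, the exponent $\Phi$ is the Lambert function, whose Bernstein property and associated distribution are known [10]. A related positivity argument underlies Bar-Lev's criterion for variance functions [11].

**Finite-Moments Case and an Exact Solution.** We now solve (10) for $\lambda=1$. For use in the next section, we include a source term.

**Proposition 3.** *Suppose that $\lambda=1$ and $\varepsilon=0$, or that $0<\lambda<1$ and $0<\varepsilon\le1$. Then*

$$
DH+\tfrac12Q[H,H]=\lambda H+\varepsilon\log(1+u) \tag{11}
$$

*has a solution on $[0,\infty)$, analytic at $0$, with $H(0)=0$ and $H'(0)>0$, for which $p=uH'$ is Bernstein.*

We begin with a series $H=\sum_{k\ge1}h_ku^k$. Direct integration gives

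$$
Du^k=\eta(k)u^k,\qquad Q[u^i,u^j]=\Big(1-\frac{i!\,j!}{(i+j)!}\Big)u^{i+j}.
$$

Equation (11) therefore becomes

$$
[\eta(k)-\lambda]\,h_k=\frac{(-1)^{k-1}\varepsilon}{k}-\frac12\sum_{i=1}^{k-1}\Big[1-\binom ki^{-1}\Big]h_ih_{k-i}. \tag{12}
$$

If $\lambda<1$, then $h_1=\varepsilon/(1-\lambda)$. If $\lambda=1$, we may choose any $h_1>0$.

For $k\ge2$ we have $\eta(k)-\lambda\ge\frac12$, so $|h_k|\le1+\sum_i|h_ih_{k-i}|$. The series is thus majorized by the analytic solution of $y=h_1u+u^2/(1-u)+y^2$ with $y(0)=0$. It converges near the origin.

Put $q=H'$ and $r=p'$. We must show that $r$ extends to a completely monotone function. Write $(A*B)(u)=\int_0^uA(u-y)B(y)\,dy$. Applying $u\,d/du$ to (11) gives

$$
Dp+pH-p*q=\lambda p+\frac{\varepsilon u}{1+u}.
$$

One more derivative gives

$$
(Dp)'-\lambda r=R[r]+\frac{\varepsilon}{(1+u)^2},\qquad R[r]=r*q-rH-pq . \tag{13}
$$

In $R[r]$, the functions $p=\int_0^ur$, $q=p/u$ and $H=\int_0^uq$ are regarded as determined by $r$.

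Define $\mu_k=(-1)^kr^{(k)}(0)=(-1)^kk!\,(k+1)^2h_{k+1}$ and $R_k=(-1)^kR[r]^{(k)}(0)$. Each of the three terms of $R[r]$ raises the order in $u$ by one. Hence $R_k$ depends only on $\mu_0,\dots,\mu_{k-1}$; in particular $R_0=0$ and $R_1=\mu_0^2$. Equation (13) reads

$$
[\eta(k+1)-\lambda]\,\mu_k=R_k+\varepsilon\int_0^\infty x^{k+1}e^{-x}dx . \tag{14}
$$

The construction rests on the following sign property of $R$.

**Lemma 4.** *Let $r(u)=\sum_ia_ie^{-ux_i}$ be a finite sum with $a_i>0$ and $x_i\ge0$. Let $P(x)=\sum_jP_jx^j$ be a polynomial that is nonnegative on $[0,\infty)$ and vanishes at every $x_i$. Then $\sum_jP_jR_j\ge0$.*

*Proof.* Put $\ell(A)=\sum_jP_j(-1)^jA^{(j)}(0)$, so that $\ell(e^{-ut})=P(t)$. For $x>0$, the functions associated with $r_x=e^{-ux}$ are

$$
p_x=\frac{1-e^{-ux}}x,\qquad q_x=\frac1x\int_0^xe^{-ut}dt,\qquad H_x=\frac1x\int_0^x\frac{1-e^{-ut}}t\,dt .
$$

They extend continuously to $x=0$. We have $R[r]=\sum_{i,j}a_ia_jR^{x_i,x_j}$, where

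$$
R^{x,y}=r_x*q_y-r_xH_y-p_xq_y .
$$

It suffices to prove $\ell(R^{x,y})\ge0$ for all $y\ge0$ whenever $P(x)=0$. By continuity we may assume $y>0$.

If $x=0$, then $R^{0,y}=-p_y$, and $\ell(R^{0,y})=P(y)/y\ge0$.

If $x>0$, use $e^{-ux}*e^{-ut}=(e^{-ut}-e^{-ux})/(x-t)$ and $P(x)=0$ to obtain

$$
\ell(R^{x,y})=\frac1y\int_0^y\Big[\frac{P(t)}{x-t}+\frac{P(x+t)}t+\frac{P(x+t)-P(t)}x\Big]dt .
$$

Let $J(t)=tP(t)/(t-x)$. This polynomial is nonpositive on $[0,x]$ and nonnegative on $[x,\infty)$. The integrand above equals $[J(x+t)-J(t)]/x$. Cancelling any overlap between the two ranges of integration leaves

$$
xy\,\ell(R^{x,y})=\int_{\max(x,y)}^{x+y}J(t)\,dt-\int_0^{\min(x,y)}J(t)\,dt\ \ge0 .\qquad∎
$$

Call $\mu_0,\dots,\mu_k$ *positive* if the Hankel matrices $(\mu_{i+j})_{i,j=0}^m$ with $2m\le k$ and $(\mu_{i+j+1})_{i,j=0}^m$ with $2m+1\le k$ are all positive definite. We need two classical results [12].

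- *Gauss and Gauss–Radau quadrature.* If $\mu_0,\dots,\mu_{k-1}$ is positive, these numbers are the moments of a positive measure $\nu_k$ consisting of $\lfloor k/2\rfloor$ atoms in $(0,\infty)$ and, when $k$ is odd, one atom at $0$. The longer sequence $\mu_0,\dots,\mu_k$ is positive exactly when $\mu_k>\int x^kd\nu_k$.
- *Stieltjes' theorem.* If every initial segment of an infinite sequence is positive, it is the moment sequence of a positive measure on $[0,\infty)$.

*Proof of Proposition 3.* We show by induction that every initial segment of $(\mu_k)$ is positive. First, $\mu_0=h_1>0$.

Suppose $\mu_0,\dots,\mu_{k-1}$ is positive. Let $\tilde\mu_j$ be the moments of $\nu_k$, so that $\tilde\mu_j=\mu_j$ for $j<k$. Let $P$ be the product of $(x-x_i)^2$ over the positive atoms of $\nu_k$, multiplied by $x$ when $k$ is odd. Then $P$ is monic of degree $k$, is nonnegative on $[0,\infty)$, and vanishes at every atom.

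Multiply (14) at index $j$ by $P_j$ and sum over $j\le k$. Since $P$ vanishes at the atoms, the integral formula for $\eta$ gives

$$
\sum_jP_j[\eta(j+1)-\lambda]\,\tilde\mu_j=-\int d\nu_k(x)\int_0^1\frac{yP(xy)}{1-y}\,dy .
$$

Subtracting this identity from the sum yields

$$
\begin{aligned}
[\eta(k+1)-\lambda](\mu_k-\tilde\mu_k)={}&\sum_jP_jR_j+\varepsilon\int_0^\infty P(x)\,xe^{-x}dx\\
&+\int d\nu_k(x)\int_0^1\frac{yP(xy)}{1-y}\,dy .
\end{aligned}\tag{15}
$$

The numbers $R_0,\dots,R_k$ involve only $\mu_0,\dots,\mu_{k-1}$, so they may be computed from the Laplace transform of $\nu_k$. By Lemma 4, all three terms on the right of (15) are nonnegative. For $k=1$, the first equals $\mu_0^2>0$. For $k\ge2$, there is a positive atom and the last term is strictly positive. Thus $\mu_k>\tilde\mu_k$, which completes the induction.

Let $\nu$ be a measure on $[0,\infty)$ with moments $\mu_k$. Convergence of the series for $H$ gives $\mu_k\le K^{k+1}k!$ for some $K$. Hence $\int e^{-ux}d\nu(x)$ is analytic for $\operatorname{Re}u>-1/K$ and agrees with $r$ near $0$. This continues $r$, $p$ and $H$ to that half-plane, with $p$ Bernstein on $(0,\infty)$. By (7), both sides of (11) are analytic in a neighborhood of $[0,\infty)$. They agree near $0$, and therefore on all of $[0,\infty)$. ∎

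With Lemma 2, the case $\lambda=1$ gives a family satisfying (2) with $c=1/2$. Its exponent $\Phi$ is analytic at $0$, so $z$ has a finite exponential moment. Taking $h_1=1$ in (12) gives

$$
H(u)=u-\tfrac12u^2+\tfrac25u^3-\tfrac{97}{260}u^4+\cdots .
$$

Inverting (5) for $H(u/t)$ gives $\hat\sigma^2=2/t$ and the cumulants (3).

**Divergent-Moments Case.** Fix $0<\lambda<1$. By (12), Eq. (10) now has no nonzero power-series solution. We obtain a solution by rescaling those of Proposition 3 while the source is turned off.

Let $H_\varepsilon$ solve (11), and write $p_\varepsilon=uH_\varepsilon'$. Since $p_\varepsilon$ is nondecreasing, (7) gives $V\le\zeta p_\varepsilon(2+p_\varepsilon)$. Equation (11) and $\zeta<2$ then imply

$$
p_\varepsilon(u)\ge\min\Big\{1,\ \tfrac13\big[\lambda H_\varepsilon(u)+\varepsilon\log(1+u)\big]\Big\}. \tag{16}
$$

The function $H_\varepsilon$ increases from $0$ to $\infty$, so we may define $L_\varepsilon$ by $H_\varepsilon(L_\varepsilon)=1$. From (16) we get $H_\varepsilon(e)\ge p_\varepsilon(1)\ge\frac13\varepsilon\log2$. We also get $d\log H_\varepsilon/d\log u\ge\lambda/3$ on $(0,L_\varepsilon]$. Together these give

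$$
\log L_\varepsilon\le1+\frac3\lambda\log\frac3{\varepsilon\log2}.
$$

The rescaled function $H_\varepsilon(L_\varepsilon u)$ solves (11) with source $\varepsilon\log(1+L_\varepsilon u)$. By the last bound, this source tends to zero pointwise as $\varepsilon\to0$.

Concavity gives

$$
0\le p_\varepsilon(L_\varepsilon u)\le H_\varepsilon(L_\varepsilon u)\le\max(1,u).
$$

Along a subsequence, the rescaled functions therefore converge on $(0,\infty)$ to a Bernstein function $H$. It satisfies $H(1)=1$, and $p=uH'$ is Bernstein. Dominated convergence in (7) gives $V=2\lambda H$.

It remains to check the value at the origin. Since $\int_0^1p\,du/u\le1$ and $p$ is nondecreasing, $p(0+)=0$. By (7), $V(0+)=0$, and hence $H(0+)=0$. In particular $p\ne0$. Lemma 2 now gives a family satisfying (2) with $c=1/(2\lambda)$.

**Uniqueness and the Lower Bound on the Slope.** Let $H$ belong to any admissible distribution and satisfy (10) for some $\lambda>0$. We make no further assumption on moments or tails. The plan is to find the behavior of $H$ at the origin, and then to show that this behavior determines $H$. We shall use $0\le Q[H,H]\le H^2$.

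*Step 1: a power bound.* Let $M_b(s)=\int_0^bH(u)u^{-s-1}du$. For $-1<\operatorname{Re}s<0$, interchanging integrals gives

$$
\int_0^bDH(u)\,u^{-s-1}du=\eta(s)M_b(s)+E_b(s), \tag{17}
$$

where

$$
E_b(s)=\int_0^1\frac{y^s}{1-y}\int_{by}^bH(u)u^{-s-1}du\,dy .
$$

The function $E_b$ is analytic for $\operatorname{Re}s>-1$. It satisfies $|E_b(s)|\le E_b(\operatorname{Re}s)$ and $E_b(0)\le\zeta H(b)$.

Take $b$ so small that $H(b)\le\lambda$. Then (10) gives $DH\ge\lambda H/2$ on $(0,b]$. Since $\eta(s)<0$ for $-1<s<0$, Eq. (17) implies $\frac\lambda2M_b(s)\le E_b(s)$ there. Let $s\uparrow0$, and put $I(b)=M_b(0)$ and $\gamma=\lambda/(2\zeta)$. We obtain

$$
\gamma I(b)\le H(b)=bI'(b).
$$

Thus $I(b)=O(b^\gamma)$, and $H(b)\le I(eb)=O(b^\gamma)$.

*Step 2: the exponent.* Let $a$ be the abscissa of convergence of $M=M_1$. Step 1 and (6) give $\gamma\le a\le1$. By (10), (17) and analytic continuation,

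$$
[\lambda-\eta(s)]\,M(s)=E_1(s)+\frac12\int_0^1Q[H,H]\,u^{-s-1}du \tag{18}
$$

for $-1<\operatorname{Re}s<a$. Since $Q[H,H]=O(u^\gamma H)$, the right side is analytic for $-1<\operatorname{Re}s<a+\gamma$ and bounded on closed substrips.

Landau's theorem states that the Laplace or Mellin transform of a nonnegative function is singular at its abscissa of convergence [13]. Equation (18) therefore forces

$$
\lambda=\eta(a)\le\eta(1)=1 .
$$

This is the bound $c\ge1/2$, and proves Theorem 1(i).

*Step 3: the leading term.* The series for $\eta$ shows that $\operatorname{Im}\eta(s)$ has the sign of $\operatorname{Im}s$, and that $\eta'>0$ on $(-1,\infty)$. So $a$ is the only zero of $\lambda-\eta$ in $\operatorname{Re}s>-1$, and it is simple. Also, $|\eta(s)|\to\infty$ as $|\operatorname{Im}s|\to\infty$.

Hence $M$ continues to the strip $a/2\le\operatorname{Re}s\le a+\gamma/2$ with a single pole, and is bounded away from that pole. The principal part is $C/(a-s)$, where $C>0$ because $M(s)>0$ for real $s<a$. For $0<b\le1$, Mellin inversion and a shift of contour give

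$$
\int_0^bH(u)\log\frac bu\,\frac{du}u=\frac1{2\pi i}\int_{\operatorname{Re}s=a/2}M(s)\frac{b^s}{s^2}\,ds=\frac C{a^2}b^a+O(b^{a+\gamma/2}).
$$

As a function of $\log b$, the left side has the increasing second derivative $H(b)$. Thus $H(b)$ lies between its backward and forward second difference quotients. Using the step $b^{\gamma/6}$ in $\log b$, we find

$$
H(b)=Cb^a+O(b^{a+\gamma/6}). \tag{19}
$$

*Step 4: comparison.* Let $H_1,H_2$ be two such solutions with the same $\lambda$. Equation (10) is invariant under $u\mapsto u/t$, so we may rescale $H_2$ to make their constants $C$ agree. Then $G=H_1-H_2$ is $O(u^{a+\gamma/6})$. By symmetry of $Q$,

$$
|DG-\lambda G|(u)=\tfrac12\big|Q[G,H_1+H_2](u)\big|\le[H_1(u)+H_2(u)]\sup_{[0,u]}|G| . \tag{20}
$$

Choose $\beta\in(a,a+\gamma/6)$, and choose $u_0>0$ with $H_1(u_0)+H_2(u_0)<\eta(\beta)-\lambda$. Suppose $G$ is not identically zero on $(0,u_0]$. Then $|G(u)|/u^\beta$ attains a maximum $K>0$ at some $u\in(0,u_0]$. Exchanging $H_1$ and $H_2$ if necessary, we have $G(u)=Ku^\beta$.

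Since $G(uy)\le Ku^\beta y^\beta$, the definition of $D$ gives $DG(u)\ge\eta(\beta)Ku^\beta$. Then (20) gives $\eta(\beta)-\lambda\le H_1(u_0)+H_2(u_0)$, a contradiction. So $G$ vanishes near $0$, and by analyticity it vanishes everywhere.

Every admissible solution is thus a rescaling of the one constructed above. With Lemma 2, this proves Theorem 1(ii).

For $c>1/2$, put $\alpha=1+a<2$. Equations (5) and (19) give $\langle e^{-sz}\rangle-1+s\sim Cs^\alpha$ as $s\to0$. For a nonnegative variable of mean one and $1<\alpha<2$, the Bingham–Doney theorem [14] says that this is equivalent to

$$
\Pr(z>x)\sim Cx^{-\alpha}/|\Gamma(1-\alpha)| .
$$

The statements for $c=1/2$ were obtained after Proposition 3. This completes the proof of Theorem 1.

**Error of the Universal Law.** We now prove Theorem 2. When all moments of $z$ are finite, $H$ is smooth on $[0,\infty)$, and by (7) so is $\Psi=H-V/2$. Denote their Taylor coefficients at $0$ by $h_j$ and $\Psi_j$. The calculation leading to (12) gives

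$$
\Psi_j=[1-\eta(j)]h_j-\frac12\sum_{i=1}^{j-1}\Big[1-\binom ji^{-1}\Big]h_ih_{j-i}.
$$

By (8) and Watson's lemma, $f_n-f-\frac12v_n$ has the asymptotic expansion $\sum_jj!\,\Psi_j/n^j$.

Use stars for the exact solution with the same $\hat\sigma^2$. It has an exponential moment, so it is determined by its cumulants. There is therefore a least $k\ge2$ with $d=\kappa_{k+1}-\kappa^*_{k+1}\ne0$, and

$$
\Phi(s)-\Phi^*(s)=\frac{(-1)^kd}{(k+1)!}\,s^{k+1}+O(s^{k+2}).
$$

Inverting in (5) gives $h_j=h_j^*$ for $j<k$, and $h_k-h_k^*=-(-1)^kd/(k+1)!$. All $\Psi_j^*$ vanish. Hence $\Psi_j=0$ for $j<k$, and $\Psi_k=[1-\eta(k)](h_k-h_k^*)$. This is (4).

To realize a given $k\ge2$ and $\hat\sigma^2>0$, carry out the proof of Proposition 3 with $\lambda=1$ and $h_1=\hat\sigma^2/2$. Apply Lemma 2, with $t=1$, to the function $H$ determined by

$$
r(u)=\int e^{-ux}d\nu_{k-1}(x).
$$

This $H$ is analytic at $0$, so all Boltzmann moments are finite. The measure $\nu_{k-1}$ reproduces $\mu_0,\dots,\mu_{k-2}$ but, by (15), not $\mu_{k-1}$. The coefficients of $H$ thus first differ from those of $H^*$ at order $k$, and the error has exact order $n^{-k}$. ∎

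Three examples follow from (3) and (4).

| Distribution | First differing cumulant | Leading term of $f_n-f-\frac12v_n$ |
|---|---|---|
| Gaussian $w$ | $\kappa_3=3\hat\sigma^4+\hat\sigma^6$ | $\hat\sigma^6/(6n^2)$ |
| Gamma $z$ | $\kappa_3=2\hat\sigma^4$ | $-\hat\sigma^4/(6n^2)$ |
| Inverse Gaussian $z$ | $\kappa_4=15\hat\sigma^6$ | $\hat\sigma^6/(24n^3)$ |

The second line can be checked against the solvable model of [3]. There $f_n-f=\log m-\psi(m)$ and $v_n=\psi'(m)$, where $m=n/\hat\sigma^2$ and $\psi$ is the digamma function. The error is $-1/(6m^2)+O(m^{-3})$, as predicted.

A nonconstant infinitely divisible variable is unbounded. So if an admissible work distribution is bounded below, it lies outside the exact family, and (4) applies with a nonzero leading term.

**Conclusions.** For independent, admissible work values, the asymptotic proportionality between bias and variance can be an identity at all sample sizes precisely when the slope is at least $1/2$. Each such slope selects a single family of distributions. The family is closed under block averaging, which sends $t$ to $nt$. The family with slope $1/2$ consists of exactly those admissible distributions for which the fluctuation–dissipation formula is exact at every block size. For any other admissible distribution with all Boltzmann moments finite, the first cumulant that departs from this family fixes the error of the law.

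The exact distributions have been described through their Laplace exponents, by a convergent recursion for $c=1/2$ and by a limit for $c>1/2$. We do not have closed forms for them, and we do not know whether a natural switching protocol produces them.
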